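\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}

\begin{document}

\title{A Short Proof and a Corrected Step Size for Gossip Localization of Bearing Rigid Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained convergence proof for the bearing-based gossip localization algorithm of Le-Phan, Trinh and Nguyen. As in their work, the network is infinitesimally bearing rigid, it has at least two beacons, and the active edges are i.i.d.\ with every edge having positive probability. Expanding one square shows that the expected squared error contracts in one step if and only if the step size is below an explicit threshold $\alpha_*\in[1,2]$. Below this threshold, convergence in mean square, convergence with probability one, and their bound on the convergence time follow at once. In particular, every step size in $(0,1)$ works on every such network. The original theorem admits step sizes up to $2$, and a four-node example shows that it is false in that form. Our proof covers every case in which its contraction claim is true.
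\end{abstract}

\section{Introduction}\label{sec:intro}
Data collected by a sensor network are of little use unless the sensors know where they are. In network localization, a few nodes, called beacons, know their positions, and the others infer theirs from measurements between neighbors \cite{Aspnes}.

This paper concerns bearing measurements, which give the direction to a neighbor but not its distance. Zhao and Zelazo developed the relevant rigidity theory in arbitrary dimension \cite{ZZrigid}. They also characterized the localizable networks and gave a continuous-time protocol that localizes them \cite{ZZloc}.

Gossip algorithms \cite{Boyd} replace simultaneous updates by random exchanges between two neighbors. Le-Phan, Trinh and Nguyen adapted them to matrix-weighted consensus \cite{LTNcons} and to bearing-based localization \cite{LTN}. Let $\alpha>0$ be the step size, $W$ the random matrix that updates the estimation error, $\bA_{ij}$ the edge weights, and $\bL$ the follower block of the expected Laplacian. The main theorem of \cite{LTN} (Theorem~13, with the time bound of Theorem~15) concerns an infinitesimally bearing rigid network with at least two beacons and positive edge probabilities. It asserts that the spectral radius $\rho$ of $\Ex[W^\top W]$ is less than $1$, and hence that the second moment of the error tends to zero, whenever
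\begin{equation}\label{eq:printed}
\alpha<\min\Big(\frac{2}{\lambda_{\max}(\bL)},\ \frac{2}{\max\|\bA_{ij}\|}\Big).
\end{equation}
The second entry equals $2$. The proof in \cite{LTN} factors the Laplacian through the rigidity matrix, quotes the definiteness of $\bL$, solves for the follower positions, and establishes convergence in expectation. It then passes to the second moment through the spectra and common eigenvectors of three types of block matrices.

Our contribution is a proof, under the same network assumptions, that replaces this chain by two elementary facts. A nonzero error has a nonzero residual on some edge (Lemma~\ref{lem:pos}). An update changes the squared error by an explicit multiple of the squared residual (identity~\eqref{eq:key}). No first-moment result and no eigenvector argument is needed. Since the computation is exact, it gives an equivalence: $\rho<1$ if and only if $\alpha<\alpha_*$, for an explicit $\alpha_*\in[1,2]$. It also reveals that \emph{the theorem is false under \eqref{eq:printed} as printed}. We therefore prove its assertion for precisely the networks and step sizes for which it holds. Convergence in expectation is proved on the whole range stated in \cite{LTN}. Convergence with probability one, announced in the abstract of \cite{LTN}, is obtained for $\alpha<\alpha_*$ in one more line.

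The tools are known. Lemma~\ref{lem:pos} and its argument are due to Zhao and Zelazo \cite[Corollaries~2 and~3]{ZZloc}. Expanding the squared error of a relaxed projection is the standard step in the analysis of randomized Kaczmarz methods \cite{SV,RT}, whose connection with gossip was developed by Loizou and Richt\'arik \cite{LR}. The general theorem of \cite{RT} (see \cite[Theorem~1]{LR}) has a single relaxation parameter, whereas here the parameter is $\alpha$ on some edges and $2\alpha$ on others. We do not invoke that theorem. The passage from $\rho$ to a time bound follows \cite{Boyd,LTN}.

Section~\ref{sec:prelim} fixes the setting, and Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:examples}, on which the proof does not depend, gives the counterexample and examines the step sizes $1\le\alpha<2$. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries and Problem Formulation}\label{sec:prelim}
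\subsection{Expected Matrix-Weighted Graph}
Let $(V,E)$ be a simple undirected graph on $V=\{1,\dots,n\}$ whose nodes have distinct positions $p_i\in\R^d$, $d\ge2$. An edge $e=\{i,j\}$ has the bearing and the matrix weight
\[
g_{ij}=\frac{p_i-p_j}{\|p_i-p_j\|},\qquad
\bA_e=\bA_{ij}=\bI_d-g_{ij}g_{ij}^\top .
\]
Thus $\bA_e=\bA_e^\top=\bA_e^2$, $\|\bA_e\|=1$, and $\bA_e(p_i-p_j)=0$.

In each time slot, independently of the past, a uniformly random node $i$ calls a neighbor $j$, chosen with probability ${\rm P}_{ij}$. The edge $e=\{i,j\}$ is therefore \emph{active} with probability $w_e=({\rm P}_{ij}+{\rm P}_{ji})/n$. The \emph{expected Laplacian} is the symmetric matrix of the quadratic form
\begin{equation}\label{eq:Q}
Q(x)=\sum_{e=\{i,j\}\in E}w_e\|\bA_e(x_i-x_j)\|^2
\end{equation}
in the variable $x=(x_1,\dots,x_n)\in(\R^d)^n$.

\subsection{Bearing Rigidity}
If the nodes move with velocities $x_i$, the derivative of $g_{ij}$ is $\bA_{ij}(x_i-x_j)/\|p_i-p_j\|$. Rigidity means that only translations and scalings make all these derivatives vanish.

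\begin{define}[\cite{ZZrigid}]\label{def:rigid}
The network is \emph{infinitesimally bearing rigid} if every $x$ with $\bA_{ij}(x_i-x_j)=0$ on all edges has the form $x_i=c+tp_i$, with $c\in\R^d$ and $t\in\R$.
\end{define}

The nodes are divided into $n_a$ beacons and $n_f=n-n_a\ge1$ followers. Our hypotheses are those of \cite{LTN}.

\begin{assume}\label{as:main}
The network is infinitesimally bearing rigid, $n_a\ge2$, and $w_e>0$ for every $e\in E$.
\end{assume}

\textbf{Problem.} \emph{Each beacon holds $\hat p_i(k)=p_i$ for all $k$, and each follower starts from an arbitrary deterministic estimate $\hat p_i(0)$. Under Assumption~\ref{as:main}, find step sizes for which the algorithm below gives $\hat p(k)\to p$, and bound the time it takes.}

\section{Main Results}\label{sec:main}
We write the algorithm in terms of the error, and then treat the first moment, the second moment and the rate. The proofs of the last two do not use the first.

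\subsection{The Localization Algorithm}
When $e=\{i,j\}$ is active, the algorithm of \cite{LTN} sets
\begin{equation}\label{eq:alg}
\hat p_i(k+1)=\hat p_i(k)-\alpha\bA_e\big(\hat p_i(k)-\hat p_j(k)\big)
\end{equation}
if $i$ is a follower, and symmetrically if $j$ is a follower. All other estimates are unchanged.

The error $x(k)=\hat p(k)-p$ lies in the space
\[
X=\{x:\ x_i=0\text{ at every beacon}\}\cong\R^{dn_f}.
\]
The matrix of $Q$ on $X$ is $\bL$, written $\bL^{\rm M}_{ff}$ in \cite{LTN}. Order the ends of each edge arbitrarily, and define the \emph{residual} of $x\in X$ on $e=\{i,j\}$ by
\[
B_ex=\bA_e(x_i-x_j).
\]
Since $\bA_e(p_i-p_j)=0$, the update acts on the error by a linear map $W_e:X\to X$. This map subtracts $\alpha B_ex$ from $x_i$ if $i$ is a follower, and adds $\alpha B_ex$ to $x_j$ if $j$ is a follower. Hence $x(k+1)=W(k)x(k)$, where the $W(k)$ are independent copies of a matrix $W$ that equals $W_e$ when $e$ is active.

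\begin{lemma}\label{lem:pos}
Under Assumption~\ref{as:main}, $Q(x)>0$ for every nonzero $x\in X$.
\end{lemma}
\begin{IEEEproof}
If $Q(x)=0$, all residuals vanish, so $x_i=c+tp_i$ by Definition~\ref{def:rigid}. This expression is zero at two beacons with distinct positions. Hence $t=0$ and $c=0$.
\end{IEEEproof}

\subsection{Convergence in Expectation}
\begin{theorem}\label{thm:mean}
Let Assumption~\ref{as:main} hold and $\alpha>0$. Then $\Ex[\hat p(k)]\to p$ for every initial estimate if and only if $\alpha<2/\lambda_{\max}(\bL)$.
\end{theorem}
\begin{IEEEproof}
The vector $B_e^\top y\in X$ has $\bA_ey$ at $i$, $-\bA_ey$ at $j$, and zero elsewhere, with any beacon block set to zero. So $W_e=\bI-\alpha B_e^\top B_e$, while $\bL=\sum_ew_eB_e^\top B_e$ by \eqref{eq:Q}. By independence, $\Ex[x(k)]=(\bI-\alpha\bL)^kx(0)$. As $\bL$ is positive definite by Lemma~\ref{lem:pos}, these powers tend to zero exactly when $\alpha\lambda_{\max}(\bL)<2$.
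\end{IEEEproof}

\subsection{Convergence of the Second Moment}
Let $\nu_e\in\{0,1,2\}$ be the number of followers on $e$, and put
\[
S(x)=\sum_{e\in E}\nu_ew_e\|B_ex\|^2,\qquad
\alpha_*=\min_{\substack{x\in X\\ \|x\|=1}}\frac{2Q(x)}{S(x)}.
\]
Edges with $\nu_e=0$ have zero residual, so $Q\le S\le2Q$ on $X$. By Lemma~\ref{lem:pos}, the minimum exists and $1\le\alpha_*\le2$.

\begin{theorem}[Main theorem]\label{thm:main}
Let Assumption~\ref{as:main} hold and $\alpha>0$. The spectral radius $\rho$ of $\Ex[W^\top W]$ satisfies $\rho<1$ if and only if $\alpha<\alpha_*$. In that case, and in particular whenever $\alpha<1$,
\begin{equation}\label{eq:decay}
\Ex\|\hat p(k)-p\|^2\le\rho^k\|\hat p(0)-p\|^2,
\end{equation}
and $\hat p(k)\to p$ in mean square and with probability one.
\end{theorem}
\begin{IEEEproof}
Let $x\in X$, $e=\{i,j\}$ and $r=B_ex$. Expanding the squares of the $\nu_e$ blocks that move gives
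\begin{align}
\|W_ex\|^2&=\|x\|^2-2\alpha\,r^\top(x_i-x_j)+\nu_e\alpha^2\|r\|^2\nonumber\\
&=\|x\|^2-\alpha(2-\nu_e\alpha)\|B_ex\|^2.\label{eq:key}
\end{align}
The first line holds for all three values of $\nu_e$ because beacon blocks of $x$ are zero. The second uses $r^\top(x_i-x_j)=\|r\|^2$, which holds because $\bA_e$ is an orthogonal projection. Averaging over $e$ yields
\begin{equation}\label{eq:avg}
\Ex\|Wx\|^2=\|x\|^2-\alpha\big(2Q(x)-\alpha S(x)\big).
\end{equation}
The left side is the quadratic form of the positive semidefinite matrix $\Ex[W^\top W]$, so its maximum on the unit sphere is $\rho$. Thus $\rho<1$ if and only if $\alpha S<2Q$ on that sphere, that is, $\alpha<\alpha_*$.

Since $W(k)$ is independent of $x(k)$, we have $\Ex\|x(k+1)\|^2\le\rho\,\Ex\|x(k)\|^2$, which gives \eqref{eq:decay}. If $\rho<1$, then $\sum_k\|x(k)\|^2$ has finite expectation, so its terms tend to zero with probability one.
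\end{IEEEproof}

\begin{remark}\label{rem:one}
If some follower has at most one beacon neighbor, then $\alpha_*=1$. Indeed, let $x\neq0$ be supported at that follower and parallel to its bearing to the beacon, if there is one. All residuals on edges with $\nu_e=1$ vanish, so $S(x)=2Q(x)$.
\end{remark}

\begin{remark}
Mean-square convergence implies convergence in expectation, so Theorems~\ref{thm:mean} and~\ref{thm:main} show that $\alpha<\alpha_*$ implies \eqref{eq:printed}. The converse fails. From $B_eB_e^\top=\nu_e\bA_e$ we get
\begin{equation}\label{eq:eig}
W_eB_e^\top=(1-\nu_e\alpha)B_e^\top,
\end{equation}
so an edge between two followers produces the eigenvalue $1-2\alpha$. The proof in \cite{LTN} takes all eigenvalues of $W_e$ to lie in $(-1,1]$, which on such an edge requires $\alpha<1$. The corresponding bound $\alpha<1/\max\|\bA_{ij}\|$ does appear in the same authors' result on leaderless consensus \cite[Theorem~3]{LTNcons}.
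\end{remark}

\subsection{Convergence Rate}
\begin{define}[\cite{Boyd,LTN}]
For $0<\epsilon<1$, the \emph{$\epsilon$-convergence time} is
\[
T(\epsilon)=\sup_{x(0)\ne0}\inf\big\{k:\Prob\big(\|x(k)\|\ge\epsilon\|x(0)\|\big)\le\epsilon\big\}.
\]
\end{define}

Note that $\rho>0$, because $W_e$ fixes the kernel of $B_e$ and $\operatorname{rank}B_e<d\le\dim X$.

\begin{theorem}\label{thm:rate}
Under Assumption~\ref{as:main}, if $0<\alpha<\alpha_*$, then
\[
T(\epsilon)\le\lceil K(\epsilon)\rceil,\qquad
K(\epsilon)=\frac{3\log(1/\epsilon)}{\log(1/\rho)}.
\]
If $0<\alpha<1$, then also $\rho\le1-2\alpha(1-\alpha)\lambda_{\min}(\bL)$.
\end{theorem}
\begin{IEEEproof}
By Markov's inequality and \eqref{eq:decay},
\[
\Prob\big(\|x(k)\|\ge\epsilon\|x(0)\|\big)\le\epsilon^{-2}\rho^k\le\epsilon
\]
for every integer $k\ge K(\epsilon)$. The bound on $\rho$ follows from \eqref{eq:avg} and $S\le2Q$.
\end{IEEEproof}

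\section{Examples and Large Step Sizes}\label{sec:examples}
Our examples are planar, and each node chooses among its neighbors uniformly. Their rigidity is checked as follows. A motion with zero residuals satisfies $x_i-x_j=t_{ij}(p_i-p_j)$ on each edge, for some scalar $t_{ij}$. Summing around a nondegenerate triangle shows that its three scalars agree. If the graph is connected and any two edges are linked by a chain of such triangles with shared sides, all $t_{ij}$ equal one number $t$, and $x_i-tp_i$ is constant.

\subsection{A Four-Node Counterexample}
Take the framework drawn in \cite[Fig.~1(a)]{LTN}, with
\[
p_1=(1,1),\quad p_2=(0,0),\quad p_3=(0,1),\quad p_4=(-1,0)
\]
and edges $12,13,23,24,34$. Let $1$ and $2$ be the beacons. The triangles $123$ and $234$ make the network rigid. We have $w_{23}=4/24$ and $w_e=5/24$ on the other edges, so Assumption~\ref{as:main} holds. Moreover,
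\[
\lambda_{\max}(\bL)\le\operatorname{tr}\bL=\sum_e\nu_ew_e=1,
\]
so \eqref{eq:printed} reads $\alpha<2$. But node $4$ has only one beacon neighbor. By Remark~\ref{rem:one} and Theorem~\ref{thm:main}, $\rho\ge1$ for all $\alpha\in[1,2)$.

The second moment can even diverge. Let $\alpha=7/4$, and take $x(0)\neq0$ in the range of $B_{34}^\top$. Keeping only the event that edge $34$ is active in each of the first $k$ slots, we obtain from \eqref{eq:eig}
\[
\frac{\Ex\|x(k)\|^2}{\|x(0)\|^2}\ge\Big(\frac{5}{24}(1-2\alpha)^2\Big)^k=\Big(\frac{125}{96}\Big)^k\to\infty.
\]

\subsection{Step Sizes from One to Two}
The algorithm may converge although $\rho\ge1$. One can therefore ask whether convergence alone still holds on all networks for some $\alpha\in[1,2)$. It does for $\alpha=1$ only. The proofs start from two standard devices for matrix products, the determinant and the subspace on which norms are preserved.

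\begin{proposition}
For each $\alpha\in(1,2)$, there is a planar network satisfying Assumption~\ref{as:main} and \eqref{eq:printed} on which convergence to $p$ in mean square and convergence to $p$ with probability one each fail for some initial estimate.
\end{proposition}
\begin{IEEEproof}
Take the complete graph on $n\ge3$ points of $\R^2$, no three collinear, with two beacons. It is rigid, and $w_e=2/(n(n-1))$. Since $\sum_{i<j}\|x_i-x_j\|^2\le n\|x\|^2$, we have $\lambda_{\max}(\bL)\le1$, so \eqref{eq:printed} holds.

Here $B_e^\top B_e$ has rank at most one and trace $\nu_e$, so $\det W_e=1-\nu_e\alpha\ne0$. As $n\to\infty$, the probability that the active edge has $\nu_e=2$ tends to $1$. Hence $\Ex\log|\det W|\to\log(2\alpha-1)>0$. Fix $n$ for which this mean is positive, and let $\Phi_k=W(k-1)\cdots W(0)$. By the strong law of large numbers, $|\det\Phi_k|\to\infty$ with probability one. So the sum of the squared column norms of $\Phi_k$ tends to infinity with probability one, and in expectation by Fatou's lemma. These columns are the errors $x(k)$ started from the finitely many standard basis vectors.
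\end{IEEEproof}

\begin{proposition}
Under Assumption~\ref{as:main}, if $\alpha=1$, then $\hat p(k)\to p$ in mean square and with probability one.
\end{proposition}
\begin{IEEEproof}
By \eqref{eq:key}, no $W_e$ increases norms. With $\Phi_m=W(m-1)\cdots W(0)$, the kernel of $\bI-\Ex[\Phi_m^\top\Phi_m]$ thus consists of the vectors whose norm is preserved by every product of $m$ matrices $W_e$. These kernels decrease with $m$, so they equal a fixed subspace $U$ from some $m$ on. It suffices to show that $U=\{0\}$. For then $\Ex\|x(k)\|^2\le\theta^{\lfloor k/m\rfloor}\|x(0)\|^2$ with $\theta<1$, and we conclude as in Theorem~\ref{thm:main}.

The subspace $U$ is invariant under each symmetric matrix $W_e$, so its orthogonal projector $\Pi$ commutes with $B_e^\top B_e$. Also $B_e\Pi=0$ when $\nu_e\le1$, by \eqref{eq:key}. Put $C_e=\frac12B_e\Pi B_e^\top$. This symmetric matrix does not depend on the order of the ends of $e$, and
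\[
C_e\bA_e=C_e=\bA_eC_e,\qquad B_e\Pi=C_eB_e .
\]
For $\nu_e=2$, the last identity follows from the commutation and $B_eB_e^\top=2\bA_e$. For $\nu_e\le1$, both sides vanish.

Let $e\ne f$ be edges at a follower $i$, both ordered with $i$ first. Then $B_eB_f^\top=\bA_e\bA_f$, and therefore
\[
C_e\bA_f=B_e\Pi B_f^\top=\bA_eC_f .
\]
The outer terms also agree for $f=e$. The matrix $D_i=\sum_{f\ni i}\bA_f$ is invertible, by Lemma~\ref{lem:pos} applied to vectors supported at $i$. Summing over $f\ni i$ gives
\[
C_e=\bA_eZ_i,\qquad Z_i=\Big(\sum_{f\ni i}C_f\Big)D_i^{-1}.
\]
At a beacon $i$, put $Z_i=0$. Then $C_e=\bA_eZ_i$ holds there too. Hence $\bA_e(Z_i-Z_j)=0$ on every edge $e=\{i,j\}$, and Lemma~\ref{lem:pos}, applied column by column, gives $Z_i=0$ for all $i$. So $C_e=0$ and $B_e\Pi=0$ for all $e$, and Lemma~\ref{lem:pos} gives $\Pi=0$.
\end{IEEEproof}

\section{Conclusion}\label{sec:conclusion}
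For infinitesimally bearing rigid networks with at least two beacons and positive edge probabilities, the second-moment analysis of the gossip algorithm reduces to Lemma~\ref{lem:pos} and identity~\eqref{eq:key}. They show that condition \eqref{eq:printed} must be replaced by $\alpha<\alpha_*$, which is necessary and sufficient for $\rho<1$. Since $\alpha_*\ge1$, the agents can choose a step size without estimating $\lambda_{\max}(\bL)$, which removes a drawback noted in \cite{LTN}. Within $(0,2)$, the step sizes that localize every such network are exactly those in $(0,1]$. We have not determined which individual networks still converge when $\alpha>1$ and $\alpha\ge\alpha_*$.

\end{document}
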